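# Improved approximation algorithms for the multilevel facility location problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give two randomized LP-rounding algorithms for the metric facility location problem with $n\ge 2$ levels. The first runs in polynomial time for every fixed $n$. Its guarantees for two, three and four levels are 1.689, 1.844 and 1.961, where the best previous ones were 1.77, 1.97 and 2.09. The second has an integer parameter $1\le w\le\sqrt n$, runs in time $N^{O(w)}$ on inputs of size $N$, and has guarantee $3-w/(2n)$. It thus achieves $3-1/(2n)$ in polynomial time when $n$ is part of the input. For fixed $n$ it achieves $3-\Omega(1/\sqrt n)$, whereas earlier guarantees were within $O(1/n)$ of 3. All costs and running times are in expectation.

*Key words:* facility location, approximation algorithms, randomized rounding

## 1 Introduction

In the *multilevel facility location problem* (MFLP) we are given a set $D$ of demand points and a set $F$ of facilities, partitioned into levels $V_1,\dots,V_n$. Opening facility $i$ costs $f_i\ge0$, and the transportation costs $c$ form a metric on $D\cup F$. Every demand point must be routed through one open facility on each level, in the order of the levels. The objective is to minimize the opening cost plus the total length of the routes. We call a randomized algorithm a $\rho$-approximation algorithm if it always returns a feasible solution and its expected cost is at most $\rho$ times the optimum.

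For $n=1$ this is the uncapacitated facility location problem, whose approximability is now understood. Guha and Khuller [11] proved a hardness threshold of about 1.463. The LP-rounding approach of Shmoys, Tardos and Aardal [16] was refined by Chudak and Shmoys [7], Byrka and Aardal [4] and Li [14], who reached 1.488. Hajiaghayi, Mahdian and Mirrokni [12], building on [15], recently attained the threshold.

For arbitrary $n$, Aardal, Chudak and Shmoys [1] gave a 3-approximation algorithm. Gabor and van Ommeren [9] obtained the same guarantee from a linear program of polynomial size, and Ageev, Ye and Zhang [3] gave a combinatorial 3.27-approximation algorithm. To our knowledge, ratios below 3 have been obtained only for fixed $n$. Zhang [18] achieved 1.77 for two levels. Byrka and Rybicki [6] rounded a linear program with $|D||F|^{O(n)}$ variables and obtained a ratio below 3 for each fixed $n$. Byrka, Li and Rybicki [5] improved these ratios. Krishnaswamy and Sviridenko [13] proved hardness bounds of 1.539 for two levels and 1.61 for general $n$.

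Our first contribution is a better ratio for fixed $n$. Define

$$\theta_0=1,\qquad \theta_{h+1}=1-e^{-\theta_h},$$

and let $\gamma_n$ be the unique solution of

$$\gamma=1+2e^{-\gamma\theta_{n-1}}.$$

For $n\ge2$ we give a $\gamma_n$-approximation algorithm with expected running time $N^{O(n)}$, where $N$ is the input size (Theorem 6).

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| Previous [18], [5] | 1.77 | 1.97 | 2.09 | 2.19 | 2.27 | 2.33 | 2.39 | 2.43 | 2.47 |
| $\gamma_n$, rounded up | 1.689 | 1.844 | 1.961 | 2.054 | 2.130 | 2.194 | 2.249 | 2.296 | 2.338 |

The closest work is [6]. We take from it the use of a linear program on a forest, rounded in the manner of Garg, Konjevod and Ravi [10] with one path guaranteed to each cluster center. Our new ingredient is that the program buys each top facility together with a short path leading to it. A demand point then benefits from a nearby open top facility even if none of its own paths is open.

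The analyses in [5], [6] pay a factor $\gamma$ for opening and at least $1+2e^{-\gamma\theta_{n-1}}$ for transportation, so they cannot go below $\gamma_n=3-(12+o(1))/n$. Our second contribution passes this bound for large $n$. For $n\ge 2$ and every integer $1\le w\le\sqrt n$, we obtain the ratio $3-w/(2n)$ in expected time $N^{O(w)}$ (Theorem 11). The choice $w=1$ improves the guarantee of [1], [9] in polynomial time for any number of levels. The choice $w=\lfloor\sqrt n\rfloor$ gives $3-\Omega(1/\sqrt n)$. The idea is to follow the optimal routes exactly in one block of $w$ levels and to accept a factor 3 elsewhere. An average block carries only a small share of the opening cost, so we can afford to sample it many times.

Section 2 describes the linear program. Section 3 contains the rounding procedure and the first algorithm, and Section 4 contains the second algorithm. Section 5 concludes. We count sampling from finite and Poisson distributions, and arithmetic with $\gamma_n$, as elementary steps.

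## 2 On a forest formulation of the MFLP and its LP-relaxation

A *segment* is a sequence $Q=(i_a,\dots,i_b)\in V_a\times\dots\times V_b$, where $a\le b$. Its length is $\ell(Q)=\sum_{l=a}^{b-1}c_{i_li_{l+1}}$. A *path* is a segment with $a=1$ and $b=n$, and it is *open* if all its facilities are open. Routing $k\in D$ along a path $P$ costs $c_k(P)=c_{ki_1}+\ell(P)$. We write $f(S)$ for the opening cost of a set or segment $S$. If a path $T$ ends at $i\in V_n$, the triangle inequality gives

$$c_{ki}\le c_k(T)\le c_{ki}+2\ell(T).\tag{1}$$

Fix an optimal solution, with opening cost $f^*$ and transportation cost $c^*$, and let $P_k$ be the path of $k$. We may give every open facility below level $n$ a single *successor*, on a shortest open continuation to level $n$, and route all demand along successors. We may also close all unused facilities. The open facilities then split into *components*, each of which is a tree directed towards one facility of $V_n$.

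All our linear programs have the same form. Let $H$ be a rooted forest whose nodes $v$ have costs $g_v\ge0$. Each demand point $k$ has its own finite set $O_k$ of *options*. An option $o$ has a cost $c_o\ge0$ and is attached to a leaf of $H$. Let $O_k(v)$ be the set of options of $k$ *below* $v$, that is, attached to $v$ or to a descendant of $v$. Write

$$x(A)=\sum_{o\in A}x_o,\qquad g(y)=\sum_v g_vy_v,\qquad c(x)=\sum_{k\in D}\sum_{o\in O_k}c_ox_o.$$

The program $(\mathbf P_H)$ is

$$
\begin{aligned}
\text{minimize}\quad & g(y)+c(x)\\
\text{subject to}\quad & x(O_k)=1, && k\in D,\\
& x(O_k(v))\le y_v, && k\in D,\ v\in H,\\
& y_v\le y_u, && v\text{ a child of }u,\\
& x\ge0,\quad 0\le y\le1.
\end{aligned}
$$

In Section 4 the terms of the objective will receive positive weights.

The first algorithm uses the following *trunk forest*.

- Every path $T$ gives a root of cost $f(T)$. We call $T$ its trunk.
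- Suppose $T$ ends at $i_n$. The other nodes of its tree are the pairs $(T;Q)$, where $Q=(i_l,\dots,i_n)$ is a segment with $l<n$. The parent of this node is obtained by deleting $i_l$, with $(T;(i_n))$ standing for the root. The node costs $f_{i_l}$ if $i_l\notin T$, and 0 otherwise.
- At a leaf $(T;P)$, demand point $k$ has an option of cost $c_k(P)$, provided that $\ell(T)\le c_k(P)$.

This forest has height $n-1$ and at most $n|F|^{2n}$ nodes.

**Lemma 1** *For the trunk forest, the optimum of $(\mathbf P_H)$ is at most $f^*+c^*$.*

**Proof.** In each component choose a path $T$ of minimum length. Set $y=1$ on the root $T$ and on the nodes $(T;Q)$ for which $Q$ follows successors in the component. Each facility of the component is paid for exactly once. If $P_k$ lies in the component, then $\ell(T)\le\ell(P_k)\le c_k(P_k)$, so $k$ can take the option at $(T;P_k)$. ∎

## 3 A $\gamma_n$-approximation algorithm for the MFLP

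We describe the rounding for a general forest $H$, since it will be used again in Section 4. Take a feasible solution of $(\mathbf P_H)$, and let $C_k$ be the contribution of $k$ to its transportation term. Multiply the solution by a parameter $\gamma>1$. Throughout this section, $(x,y)$ denotes the scaled solution. Options with $x_o=0$ and nodes with $y_v=0$ are ignored.

As in [4], call the cheapest options of $k$ of total weight 1 its *close* options, splitting one option in two if necessary. Let $R_k$ be the largest cost of a close option, and let $M_k=\sum_{o\text{ close}}x_oc_o$. Note that $M_k\le C_k$. The *neighborhood* of $k$ is the set of roots above its close options.

**Rounding procedure**

- Scan the demand points in nondecreasing order of $R_k+M_k$. Make $k$ a *center* if its neighborhood is disjoint from those of all earlier centers.
- For each node $v$, let $z_v$ be the total weight of the close options of centers below $v$.
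- Each center picks one of its close options, taking $o$ with probability $x_o$. It creates a *guided copy* of every node from the root down to the leaf of $o$, each copy being a child of the preceding one.
- For each root $r$, create a Poisson number of *free copies* of $r$, with mean $y_r-z_r$.
- Proceed from the roots downwards. For every copy of a node $u$, guided or free, and every child $v$ of $u$, give this copy a Poisson number of free copies of $v$ as children, with mean $(y_v-z_v)/y_u$.

All random choices are independent. At most one center has close options in any tree of $H$. Hence $z_v\le y_v$, and the procedure is well defined.

A copy *hits* a set $A$ of options if the copy itself, or one of its descendants, is a copy of the leaf of an option in $A$. The next lemma is a Poisson version of an estimate in [6].

**Lemma 2**

*a) The expected number of copies of a node $v$ is $y_v$.*

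*b) Let $A\subseteq O_k$ and let $v$ have height at most $h$. The expected number of copies of $v$ that hit $A$ is at least $\theta_h\,x(A\cap O_k(v))$.*

**Proof.** a) The claim is immediate for roots. If it holds for the parent $u$ of $v$, the expected number of copies of $v$ is $z_v+y_u(y_v-z_v)/y_u=y_v$.

b) Put $\xi_v=x(A\cap O_k(v))\le y_v$. Let $\alpha_v$ be the probability that a free copy of $v$ hits $A$. Let $\beta_v$ be the probability that the guided copy hits $A$, given that it exists, with $\beta_v=0$ if $z_v=0$. The quantity to be bounded is

$$s_v=(y_v-z_v)\alpha_v+z_v\beta_v.$$

If $v$ is a leaf with $\xi_v>0$, then $s_v=y_v\ge\xi_v$, as required. Now let $u$ be an inner node of height at most $h$. Summing over its children, put

$$S_1=\frac1{y_u}\sum_v(y_v-z_v)\alpha_v,\qquad S_2=\frac1{y_u}\sum_v z_v\beta_v.$$

For any copy of $u$, the number of its free children that hit $A$ is Poisson with mean $S_1$. The guided copy of $u$ continues to $v$ with probability $z_v/z_u$. Therefore

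$$1-\alpha_u=e^{-S_1},\qquad z_u(1-\beta_u)=e^{-S_1}(z_u-y_uS_2).$$

By induction $S_1+S_2\ge\theta_{h-1}\xi_u/y_u$, and so

$$s_u=y_u\bigl(1-e^{-S_1}(1-S_2)\bigr)\ge y_u\bigl(1-e^{-\theta_{h-1}\xi_u/y_u}\bigr)\ge\xi_u\bigl(1-e^{-\theta_{h-1}}\bigr)=\theta_h\xi_u.$$

The last inequality uses concavity and $\xi_u\le y_u$. ∎

To obtain a solution of the MFLP, we need a rule saying which facilities each copy opens. Given such a rule, assign each $k$ to its cheapest open path, and let $W_k$ be the cost of that path. We assume the following.

- **(A1)** Each root $r$ has a facility $i(r)\in V_n$ with $c_{k\,i(r)}\le c_o$ for all $k$ and all $o\in O_k(r)$.
- **(A2)** If a root $r$ has a copy, then $W_k\le3c_o$ for all $k$ and all $o\in O_k(r)$.
- **(A3)** If a center $k$ picks $o$, then $W_k\le c_o$.

A fourth condition may or may not hold.

- **(A4)** If the leaf of an option $o\in O_k$ has a copy, then $W_k\le c_o$.

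If (A4) holds and $H$ has height $h$, put $\theta=\theta_h$. When we do not use (A4), put $\theta=0$.

Fix a demand point $k$ that is not a center. For the analysis only, we put labels on copies of roots. There is a label $(o,1)$ for each $o\in O_k$, which is allowed on root copies that hit $\{o\}$. There is also a label $(o,3)$ for each close $o\in O_k$, which is allowed on all copies of the root above $o$. The *price* of $(o,j)$ is $jc_o$.

**Lemma 3** *Each root copy can be given at most one allowed label so that the expected number of labels $(o,1)$ is $\theta x_o$ and the expected number of labels $(o,3)$ is $(1-\theta)x_o$. The label of a copy depends only on its root, its descendants and its own independent randomness.*

**Proof.** Fix a root $r$. The *type* of a copy of $r$ is the set of options $o\in O_k(r)$ for which it hits $\{o\}$. Consider the transportation problem in which each type supplies the expected number of copies of that type, and each label demands the amount in the statement. A type may supply only the labels allowed on it.

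The total supply is $y_r$, and the total demand is at most $x(O_k(r))\le y_r$. This proves Hall's condition for any set of labels containing some $(o,3)$, since that label is allowed on every type. For a set $\{(o,1):o\in A\}$, Hall's condition is Lemma 2b). Hence all demands can be met exactly. Give each copy a label with probability equal to the fraction of its type's supply that is sent to this label. ∎

Let $X$ be the least price of a label that occurs, with $X=\infty$ if there is none. By (A2), and by (A4) if $\theta>0$, we have $W_k\le X$. Put

$$B=2R_k+M_k,\qquad \Delta=\theta\sum_{o\in O_k\text{ not close}}x_o(c_o-R_k).$$

We next account for the possibility of routing $k$ along the path of a center. The case distinction adapts an argument from [7], [4].

**Lemma 4** $E(W_k)\le E(\min\{X,B\})+\Delta$.

**Proof.** There is a center $k'$ whose neighborhood meets that of $k$ and for which $R_{k'}+M_{k'}\le R_k+M_k$. Put $d=c_{kk'}$. By (A1), $d\le R_k+R_{k'}$, and hence

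$$d+M_{k'}\le B.\tag{2}$$

Let $Y$ be the cost of the option picked by $k'$. Then $Y\le R_{k'}$ and $E(Y)=M_{k'}$, and (A3) gives $W_k\le d+Y$. If $d+R_{k'}\le B$, then $W_k\le\min\{X,B\}$ always holds. We may therefore assume that

$$d>B-R_{k'}\ge R_k+M_{k'}.\tag{3}$$

Let $G$ be the event that the guided root copy of $k'$ has a label of price at most $B$. On $G$ we have $W_k\le X=\min\{X,B\}$. If this label belongs to the option $o$, then $d\le c_o+Y$ by (A1), and (3) yields $M_{k'}-Y\le c_o-R_k$. The right-hand side is nonpositive when $o$ is close. For any other $o$, the label $(o,1)$ occurs with probability at most $\theta x_o$. Consequently,

$$E\bigl((Y-M_{k'})\mathbf 1_{\bar G}\bigr)=E\bigl((M_{k'}-Y)\mathbf 1_G\bigr)\le\Delta.\tag{4}$$

If $P(\bar G)=0$ we are done. Otherwise let $Z$ be the least price of a label on the other root copies. It is independent of $(Y,\mathbf 1_G)$, and $W_k\le\min\{Z,d+Y\}$. Jensen's inequality, (2) and (4) give

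$$E(W_k\mid\bar G,Z)\le\min\Bigl\{Z,\ B+\frac{\Delta}{P(\bar G)}\Bigr\}\le\min\{Z,B\}+\frac{\Delta}{P(\bar G)}.$$

On $\bar G$ we have $\min\{Z,B\}=\min\{X,B\}$. Adding the contributions of $G$ and $\bar G$ proves the lemma. ∎

**Lemma 5** *Let $q=e^{-\gamma\theta}$. Every demand point $k$ satisfies $E(W_k)\le\rho\,C_k$, where*

$$\rho=\max\Bigl\{1+2q,\ \ \frac{\gamma}{\gamma-1}\bigl(e^{-\theta}-q+2qe^{\theta-1}\bigr),\ \ \gamma\theta\bigl(1+e^{-\theta}\bigr)\Bigr\}.$$

**Proof.** For a center, (A3) gives $E(W_k)\le M_k\le C_k$. Suppose that $k$ is not a center.

Lay out the options of $k$ on $(0,\gamma]$ in order of cost, giving $o$ an interval of length $x_o$ that is open on the left and closed on the right. Let $\varphi(s)$ be the cost of the option at $s$. Then

$$R_k=\varphi(1),\qquad M_k=\int_0^1\varphi,\qquad C_k=\frac1\gamma\int_0^\gamma\varphi.$$

Consider a set of labels whose expected total number of occurrences is $\mu$. The free root copies contribute a Poisson number of occurrences, and each center independently contributes at most one. Since $1-p\le e^{-p}$, the probability of no occurrence is at most $e^{-\mu}$.

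We have $E(\min\{X,B\})=\int_0^BP(X>\tau)\,d\tau$. This expectation therefore does not decrease if we replace the labels by two independent Poisson processes. The first has rate $\theta$ on $(0,\gamma]$ and prices $\varphi(s)$. The second has rate $1-\theta$ on $(0,1]$ and prices $3\varphi(s)$.

In this model, bound the minimum by the price of the first point of the first process. If there is no such point, use the first point of the second process, and if that is also missing, use $B$. With Lemma 4 we obtain $E(W_k)\le L(\varphi)$, where

$$
\begin{aligned}
L(\varphi)={}&\int_0^\gamma\theta e^{-\theta s}\varphi(s)\,ds+3q\int_0^1(1-\theta)e^{-(1-\theta)s}\varphi(s)\,ds\\
&+qe^{\theta-1}\Bigl(2\varphi(1)+\int_0^1\varphi\Bigr)+\theta\int_1^\gamma\bigl(\varphi(s)-\varphi(1)\bigr)\,ds.
\end{aligned}
$$

As in [14], we reduce to threshold functions. The functional $L$ is linear, and $\varphi$ is a nonnegative combination of the indicators $\varphi_u$ of $(u,\gamma]$ with $0\le u<\gamma$. It thus suffices to prove

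$$L(\varphi_u)\le\rho\,\frac{\gamma-u}{\gamma}.\tag{5}$$

For $u<1$,

$$L(\varphi_u)=e^{-\theta u}-q+3qe^{-(1-\theta)u}-uqe^{\theta-1}.$$

The right-hand side is convex in $u$. It equals $1+2q$ at $u=0$ and $e^{-\theta}-q+2qe^{\theta-1}$ at $u=1$. The first two terms in the definition of $\rho$ therefore give (5).

For $u\ge1$,

$$L(\varphi_u)=e^{-\theta u}-e^{-\theta\gamma}+\theta(\gamma-u)\le\theta\bigl(1+e^{-\theta}\bigr)(\gamma-u),$$

and the third term gives (5). ∎

**Approximation algorithm I**

- Solve $(\mathbf P_H)$ for the trunk forest and round the solution with $\gamma=\gamma_n$.
- For each copy of a root, open its trunk. For each copy of another node $(T;(i_l,\dots,i_n))$, open $i_l$.
- Assign each demand point to its cheapest open path.

**Theorem 6** *For every $n\ge2$, Algorithm I has expected cost at most $\gamma_n(f^*+c^*)$ and expected running time $N^{O(n)}$.*

**Proof.** A copy of a leaf $(T;P)$ and its ancestors open all of $P$. This gives (A3) and (A4), and it gives feasibility because there is at least one center. Conditions (A1) and (A2) follow from (1) and the requirement $\ell(T)\le c_k(P)$ on options.

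Lemma 5 thus applies with $\theta=\theta_{n-1}\le\theta_1=1-1/e$. We claim that $\rho=\gamma$. The first term of the maximum equals $\gamma$ by the definition of $\gamma_n$.

Put $s=\theta(\gamma-1)$. Since $\gamma-1=2q$, the second term is at most $\gamma$ exactly when

$$e^s+2e^{\theta-1}\le3.$$

We have $se^s=2\theta e^{-\theta}\le2\theta_1e^{-\theta_1}<0.672$. Hence $s<0.44$ and $e^s<1.56$. Also $2e^{\theta-1}\le2e^{-1/e}<1.39$, so the inequality holds.

The third term is less than $\gamma$ because $\theta+\theta e^{-\theta}<0.633+0.336<1$. This proves the claim.

The opening cost is at most the sum of $g_v$ over all copies. By Lemma 2a), its expectation is at most $\gamma$ times the opening term of the unscaled solution. The expected total cost is thus at most $\gamma$ times the optimum of $(\mathbf P_H)$, and Lemma 1 gives the guarantee. The program has size $N^{O(n)}$, and each node has at most $\gamma<3$ copies in expectation. ∎

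## 4 A $(3-w/(2n))$-approximation algorithm for the MFLP

The second algorithm has two stages. The first finds a solution that pays about $\frac43f^*+3c^*$, well below the factor 3 on opening costs. The second spends the difference on facilities that shorten the routes.

We can no longer enumerate all paths. Instead we use the standard approximation of Pareto optimal paths (see [17]), whose proof we include.

**Lemma 7** *For $0<\varepsilon\le1$ one can compute, in time polynomial in $N$ and $1/\varepsilon$, a set $\mathcal S$ of segments with the following property. Every segment $Q$ has a representative $Q'\in\mathcal S$ with the same ends, $f(Q')\le f(Q)$ and $\ell(Q')\le(1+\varepsilon)\ell(Q)$.*

**Proof.** Put $\delta=\varepsilon/(2n)$. Divide the lengths into the class $\{0\}$ and the classes $[(1+\delta)^s,(1+\delta)^{s+1})$, $s\in\mathbb Z$. Positive lengths lie between the least positive distance and $n$ times the largest distance, so only polynomially many classes occur.

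Start with the segments consisting of one facility. In each round, extend the segments kept in the preceding round by one facility in all possible ways. For each pair of ends and each length class, keep a segment of least opening cost. Let $\mathcal S$ consist of all segments kept.

By induction, a segment with $j$ edges has a representative with the same ends and no larger opening cost that is at most $(1+\delta)^j\le1+\varepsilon$ times as long. ∎

We fix one representative for each segment.

**Lemma 8** *For rational $0<\varepsilon\le1$ and a rational constant $\mu>0$, one can find, in expected time polynomial in $N$ and $1/\varepsilon$, a solution whose opening cost $f_0$ and transportation cost $c_0$ satisfy*

$$E(f_0+\mu c_0)\le\tfrac43f^*+3\mu(1+\varepsilon)c^*.$$

**Proof.** Let $\mathcal P$ be the set of paths obtained by joining two members of $\mathcal S$ at a common end. We use a forest of isolated roots $r=(i,\Phi,\Lambda)$, where

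$$i\in V_n,\qquad \Phi\in\{f(P\cup T):P,T\in\mathcal P\},\qquad \Lambda\in\{\ell(T):T\in\mathcal P\}.$$

A pair $(P,T)\in\mathcal P^2$ *fits* $r$ if both paths end at $i$, $f(P\cup T)\le\Phi$ and $\ell(T)\le\Lambda$. We keep only the roots that some pair fits. Root $r$ costs $\Phi$, and each fitting pair gives $k$ an option at $r$ of cost $\max\{c_k(P),\Lambda\}$. The resulting program has polynomial size.

We first exhibit a good integral solution. Consider a component, a shortest path $T$ in it, and a demand point $k$ routed in it. The paths $P_k$ and $T$ coincide from their lowest common facility $j$ upwards. Their union thus consists of three segments that share only $j$. Replacing these by their representatives gives paths $P'_k,T'_k\in\mathcal P$ with

$$f(P'_k\cup T'_k)\le f(P_k\cup T),\qquad c_k(P'_k)\le(1+\varepsilon)c_k(P_k),\qquad \ell(T'_k)\le(1+\varepsilon)\ell(T).$$

Let $\Phi$ and $\Lambda$ be the maxima of $f(P'_k\cup T'_k)$ and $\ell(T'_k)$ over the demand points of the component. All their pairs fit the corresponding root. Moreover, $\Phi$ is at most the opening cost of the component, and $\Lambda\le(1+\varepsilon)c_k(P_k)$ for each of these demand points. Hence the program has a solution with $g(y)\le f^*$ and $c(x)\le(1+\varepsilon)c^*$.

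Now minimize $\frac43g(y)+3\mu c(x)$ and round with $\gamma=4/3$. A guided copy opens both paths of the pair picked by its center. A free copy opens an arbitrary pair that fits its root. Every copy opens facilities of cost at most $\Phi$, including a path to $i$ of length at most $\Lambda$. So (A1) and (A2) follow from (1), and (A3) holds by construction.

With $\theta=0$, Lemma 5 gives $\rho=\max\{3,8/e,0\}=3$. Together with Lemma 2a), this proves the bound. ∎

We turn to the second stage. Partition the levels $1,\dots,n-1$ into

$$m=\lceil(n-1)/w\rceil$$

*blocks* of at most $w$ consecutive levels. For a block $I=\{a,\dots,b\}$ we define a forest $H_I$. Each of its nodes carries a segment, and its cost is the opening cost of that segment.

- There is a root for each segment of $\mathcal S$ on levels $b+1,\dots,n$.
- Each root has a *shallow* leaf as a child for each segment of $\mathcal S$ on levels $1,\dots,b$.
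- Each root also has *deep* descendants. These arise by branching on a facility of $V_b$, then on one of $V_{b-1}$, and so on down to $V_{a+1}$, and finally on a segment of $\mathcal S$ on levels $1,\dots,a$. If $a=b$, only the final branching takes place.

The segments from a leaf up to its root concatenate to a path $P$. At that leaf, every $k$ has an option of cost $c_k(P)$. The forest has $O(w|\mathcal S|^2|F|^w)$ nodes, and deep nodes have height at most $w-1$. Write $g(y)=g^0(y)+g^1(y)$, where $g^1$ is the contribution of the deep nodes.

**Lemma 9** *The programs $(\mathbf P_{H_I})$ have integral feasible solutions $(x^I,y^I)$ such that*

*a) $g^0(y^I)\le f^*$ for each block $I$, and $\sum_Ig^1(y^I)\le2f^*$;*

*b) $\sum_Ic(x^I)\le(1+\varepsilon)(3m-2)c^*$.*

**Proof.** We work in the optimal solution. For an open facility $i$ on level 1, put $\sigma(i)=(i)$. For an open facility $i$ on one of the levels $2,\dots,n-1$, choose a predecessor $j$ that minimizes $\ell(\sigma(j))+c_{ji}$, and let $\sigma(i)$ be $\sigma(j)$ followed by $i$. Then $\sigma(i)$ is a shortest segment from level 1 to $i$ along successors.

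The maximal segments $\sigma(i)$ partition the open facilities below level $n$. We call them *spines*, and we call the highest facility of a spine its *head*.

Fix a block $I=\{a,\dots,b\}$. In each component, let $Q$ be a shortest segment along successors from level $b+1$ to level $n$. Let $P_k=(i_1,\dots,i_n)$ lie in this component. We say that $k$ *turns in $I$* if one of $i_a,\dots,i_b$ is a head. Put $s=a$ if $k$ turns in $I$, and $s=b$ otherwise, and consider the path

$$P_{k,I}=\bigl(\sigma(i_s),\ i_{s+1},\dots,i_b,\ Q\bigr).$$

Replace $\sigma(i_s)$ and $Q$ by their representatives. Assign $k$ to the corresponding leaf of $H_I$, taking the deep leaf if $k$ turns in $I$ and the shallow leaf otherwise. Set $y^I=1$ on the leaves used and on their ancestors.

a) The segments $\sigma(i)$, for the open facilities $i$ on level $b$, are disjoint from one another and from the segments $Q$. Hence $g^0(y^I)\le f^*$.

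An open facility determines all its successors, so it is carried by at most one used deep inner node of $H_I$. This can happen only for the block containing its level. Over all blocks, the used deep inner nodes therefore cost at most $f^*$.

The used deep leaves of $H_I$ correspond to distinct facilities $i_a$, and hence to distinct spines. If $k$ turns in $I$, the spine containing $\sigma(i_a)$ has its head in $I$. Thus each spine is charged for at most one deep leaf over all blocks, and these leaves also cost at most $f^*$.

b) Write $\lambda_0=c_{ki_1}$ and $\lambda_l=c_{i_li_{l+1}}$. Let $j\le s$ be the least index such that $i_j,\dots,i_s$ lie on one spine. Then $\sigma(i_s)$ is $\sigma(i_j)$ followed by $i_{j+1},\dots,i_s$.

By the triangle inequality, the part of the route $P_{k,I}$ from $k$ to $i_j$ costs at most

$$\sum_{l=0}^{j-1}\lambda_l+2\ell(\sigma(i_j))\le\lambda_0+3\sum_{l=1}^{j-1}\lambda_l.$$

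From $i_j$ to $i_b$ the route agrees with $P_k$. The remaining part costs at most

$$\sum_{l=b}^{n-1}\lambda_l+2\ell(Q)\le\lambda_b+3\sum_{l=b+1}^{n-1}\lambda_l.$$

Therefore

$$c_k(P_{k,I})\le3c_k(P_k)-2\Bigl(\lambda_0+\sum_{l=j}^b\lambda_l\Bigr).\tag{6}$$

We claim that every $\lambda_l$ is subtracted in (6) for at least one block. This is clear for $l=0$. For $l\ge1$, the head of the spine containing $i_l$ is $i_h$ for some $l\le h\le n-1$. Take the block $I$ containing $h$. Then $k$ turns in $I$, so $s=a$, and $l\le b$. If $l\ge a$, then $l\ge j$. If $l<a$, then $i_l,\dots,i_a$ lie on one spine, and again $l\ge j$. This proves the claim.

Summing (6) over the blocks gives $\sum_Ic_k(P_{k,I})\le(3m-2)c_k(P_k)$. Representatives have the same ends as the segments they replace, so the replacement costs a factor of at most $1+\varepsilon$. ∎

We now fix the constants

$$t=0.54,\qquad \kappa=0.289,\qquad K=0.6w+0.4.$$

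Note that $\kappa<1-e^{-t\theta_1}=0.2891\ldots$ For $0<s\le1$, the inequality $\coth z\le1/z+z/3$ gives

$$\frac1{1-e^{-s}}-\frac1s\le\frac12+\frac s{12}<0.6.$$

Thus $1/\theta_h\le1+0.6h$, and in particular $K\theta_{w-1}\ge1$.

A feasible solution $(x,y)$ of $(\mathbf P_{H_I})$, now unscaled, is *sampled* as follows. Each root $r$ receives a Poisson number of copies with mean $ty_r$. Each copy of a node $u$ receives a Poisson number of copies of each child $v$. The mean is $Ky_v/y_u$ if $u$ is a root and $v$ is deep, and $y_v/y_u$ otherwise. These choices are independent. Every copy opens the segment carried by its node.

**Lemma 10**

*a) The expected opening cost of the sample is at most $t\,g^0(y)+tK\,g^1(y)$.*

*b) Suppose that $k$ has an open path of cost $\pi_k$ before the sampling. Afterwards its cheapest open path has expected cost at most*

$$(1-\kappa)\pi_k+\kappa\sum_{o\in O_k}c_ox_o.$$

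**Proof.** a) The expected number of copies of $v$ is $tKy_v$ if $v$ is deep, and $ty_v$ otherwise.

b) Let $A\subseteq O_k$ and put $\xi_v=x(A\cap O_k(v))$. Below a child $v$ of a root, the sampling is the process of Section 3 with $z=0$. The proof of Lemma 2b) applies unchanged. It shows that a copy of $v$ hits $A$ with probability at least $\xi_v/y_v$ if $v$ is shallow, and at least $\theta_{w-1}\xi_v/y_v$ if $v$ is deep.

Since $K\theta_{w-1}\ge1$, a copy of a root $r$ hits $A$ with probability at least

$$1-e^{-\xi_r/y_r}\ge\theta_1\xi_r/y_r.$$

The number of root copies that hit $A$ is therefore Poisson with mean at least $t\theta_1x(A)$. As $x(A)\le1$, the path of some option in $A$ is opened with probability at least $1-e^{-t\theta_1x(A)}\ge\kappa x(A)$.

Apply this to the options of cost at most $\tau$. The new cost of $k$ exceeds $\tau$ with probability at most

$$1-\kappa+\kappa\,x(\{o\in O_k:c_o>\tau\}).$$

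It never exceeds $\pi_k$, so integrating over $0\le\tau\le\pi_k$ proves the claim. ∎

**Approximation algorithm II**

- If $n=2$, run Algorithm I and stop. Otherwise compute $\mathcal S$ for $\varepsilon=1/(300n)$.
- Compute the solution of Lemma 8 with $\mu=1-\kappa$.
- For each block $I$, solve $(\mathbf P_{H_I})$ with the objective $t\,g^0(y)+tK\,g^1(y)+\kappa c(x)$.
- Choose a block with the smallest optimum, sample its solution, and add the sampled facilities to those already open.
- Assign each demand point to its cheapest open path.

**Theorem 11** *For every $n\ge2$ and every integer $1\le w\le\sqrt n$, Algorithm II has expected running time $N^{O(w)}$ and expected cost at most*

$$\Bigl(3-\frac w{2n}\Bigr)(f^*+c^*).$$

**Proof.** For $n=2$ the claim follows from Theorem 6, so let $n\ge3$. All the programs have size $N^{O(w)}$, and the expected number of copies is also $N^{O(w)}$. This gives the running time.

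The smallest optimum over the blocks is at most the average one. By Lemma 9, it is therefore at most

$$t\Bigl(1+\frac{2K}m\Bigr)f^*+\kappa(1+\varepsilon)\Bigl(3-\frac2m\Bigr)c^*.$$

By Lemma 10, the expected final cost is at most this quantity plus $E(f_0+(1-\kappa)c_0)$. Lemma 8 bounds the sum by

$$\Bigl(\frac43+t\Bigl(1+\frac{2K}m\Bigr)\Bigr)f^*+(1+\varepsilon)\Bigl(3-\frac{2\kappa}m\Bigr)c^*.$$

Consider the coefficient of $f^*$. If $w=1$, then $K=1$ and $m\ge2$. If $w\ge2$, then $n\ge w^2$ implies $m\ge w$, and $K\le0.8w$. In both cases $K/m\le0.8$ and $w/n\le1/2$. The coefficient is thus at most

$$\frac43+0.54\cdot2.6<2.75\le3-\frac w{2n}.$$

For the coefficient of $c^*$, observe that $w-2\le w^2/8\le n/8$. Hence $m\le(n+w-2)/w\le9n/(8w)$, and the coefficient is at most

$$3+3\varepsilon-\frac{16\kappa}9\cdot\frac wn\le3+\frac{0.01}n-0.51\,\frac wn\le3-\frac w{2n}.\qquad∎$$

## 5 Conclusions

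Buying each top facility together with a short path yields a $\gamma_n$-approximation algorithm for every fixed $n\ge2$. Concentrating the sampling on one block of levels yields the ratio $3-1/(2n)$ in polynomial time, and $3-\Omega(1/\sqrt n)$ in time $N^{O(\sqrt n)}$. We have not optimized the constant in Theorem 11, whose ratio is smaller than $\gamma_n$ only when there are several hundred levels or more.

Both guarantees tend to 3 as $n$ grows, and we do not claim that either is tight. It would be interesting to know whether the order $1/\sqrt n$ can be improved, and whether it can be reached in time polynomial in $n$. For two levels, a gap remains between 1.539 and 1.689. Our analysis bounds the cost of a trunk by three times the whole route, although the first edge of the route is never tripled. Exploiting this, perhaps together with the rounding of [12], may narrow the gap.
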